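\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}

\begin{document}

\title{Linear Output Feedback for the Irregular LQ Problem:\\ Solvability and the Sharp Price in Fuel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-horizon output feedback linear quadratic (LQ) control with the classic cost function and positive semi-definite weights. The coefficients are bounded, the model is Gaussian and the measurement noise is nondegenerate. Controls need only have integrable paths. It is shown that, whenever an optimal control exists, there is one in linear feedback form of the Kalman estimate, with a gain that may be unbounded and may depend on the filter. We then compare optimal controls by their fuel, the expected time integral of a norm of the control. For $n$ states and zero initial mean, the worst ratio of the best linear fuel to the best nonlinear fuel lies between $\sqrt{2n+1}/\sqrt\pi$ and $(1+\sqrt{2n+1})/\sqrt\pi$. Here the worst case is taken over all horizons, coefficients and norms. This ratio is $\sqrt{2n/\pi}+o(1)$ as $n\to\infty$, and for $n=1$ it is an explicit constant, $1.2210\ldots$. The key technique is to replace the Gaussian costate by a bounded process with the same correlation with the innovation.
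\end{abstract}

\section{Introduction}\label{s1}

Linear quadratic (LQ) control with a singular control weight has a long history \cite{Bell}. One classical approach perturbs the weight and passes to the limit \cite{Chen,SLY}. More recently, Zhang and Xu \cite{ZX1,ZX2} treated the irregular case, where the equilibrium condition does not determine the controller, by a ``two-layer optimization''. One part of the control minimizes a regular cost, and the remaining part enforces a terminal constraint.

Output feedback was taken up by Xu and Zhang \cite{XZ}. They observed that additive noise obstructs the terminal constraint, and therefore replaced the terminal cost $E[x'(T)Hx(T)]$ by $[Ex(T)]'H[Ex(T)]$. The new cost does not penalize the spread of the terminal state, so the problem with the classic cost remains of interest.

To see what is involved, add a sensor to the example of \cite{XZ}:
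\[
dx=u\,dt+dw,\qquad dy=x\,dt+dv,\qquad x(0)\sim N(0,1),\qquad J=E[x^2(1)].
\]
The Kalman estimate obeys $d\hat x=u\,dt+d\nu$ with a Brownian motion $\nu$, and $J=1+E[\hat x^2(1)]$. No square integrable control achieves $\hat x(1)=0$; see \cite{BZ} and the related results in \cite{LYZ}. However, $u=-\hat x/(1-t)$ makes $\hat x$ a Brownian bridge and is optimal. Its energy is infinite, while its fuel $E\int_0^1|u|dt=\sqrt{\pi/2}$ is finite. Many other optimal controls exist, and some of them use less fuel.

It is thus natural to keep the classic cost, to admit all integrable controls, and to use fuel as the criterion of the second layer. Propellant expenditure is also the motivating application in \cite{XZ}. Two questions arise.
\begin{itemize}
\item Can a nonlinear control solve the problem when no linear control does?
\item How much fuel is lost by using linear feedback of the Kalman estimate?
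\end{itemize}

The second question goes back to midcourse guidance. Linear minimum-effort laws were derived in \cite{BS}, and nonlinear laws for scalar models in \cite{TS,BC}. Affine policies remain the usual choice in covariance steering, where \cite{KO} compares feedback of the current estimate with affine feedback of the whole history. In two-stage robust optimization, a square-root approximation bound for affine policies was proved in \cite{BG}. For Gaussian noise, the usual way to linearize a control is to project it onto the first Wiener chaos. This works for $L^p$ norms with $1<p<\infty$ (see \cite{Janson}, and \cite{Pisier} for the vector-valued theory). It answers neither question here, because the projection is unbounded on $L^1$. We know of no earlier bound on the loss in fuel that depends on the state dimension alone.

This paper answers both questions for Gaussian systems with bounded time-varying coefficients, nondegenerate measurement noise and positive semi-definite weights. No rank or controllability condition is imposed. Theorem \ref{t1} shows that an optimal control with integrable paths exists if and only if there is one in linear feedback form. Theorems \ref{t2} and \ref{t3} concern the worst ratio $\Pi_n$ of linear to nonlinear minimum fuel over solvable problems with $n$ states and zero initial mean. They give
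\begin{equation}\label{main}
\frac{\sqrt{2n+1}}{\sqrt\pi}\le\Pi_n\le\frac{1+\sqrt{2n+1}}{\sqrt\pi},\qquad
\Pi_n=\sqrt{\frac{2n}{\pi}}+O(n^{-1/6}),\qquad \Pi_1=1.2210\ldots
\end{equation}
The upper bounds increase by at most $1$ if the initial mean is nonzero or the norm also involves the state. Unlike the gain in \cite{XZ}, our gain may depend on the filter.

The main step is a duality argument. The best linear controller of a smoothed problem is an LQG controller whose weights come from statistical linearization, an idea used for saturating systems in \cite{WC}. Its costate is Gaussian, whereas a lower bound on the fuel of nonlinear controls needs a bounded costate. We modulate the innovation by a scalar factor of mean one, chosen so that the closed-loop state never leaves a fixed multiple of its covariance ellipsoid.

Section \ref{s2} formulates the problems, Section \ref{s3} contains three preliminary lemmas, and Section \ref{s4} proves the theorems. Section \ref{s5} concludes.

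Notation: a prime denotes transposition, a dot denotes the derivative of a function of one variable, $|\cdot|$ is the Euclidean norm, and $M^\dag$ is the Moore--Penrose inverse. Time integrals without limits are over $[0,T]$. Linear maps from a Euclidean space to a Hilbert space carry the Hilbert--Schmidt inner product. For an integrable function $\omega\ge1$ we put $\|u\|_\omega^2=E\int|u|^2\omega^{-1}dt$, so that $E(\int|u|dt)^2\le\|u\|_\omega^2\int\omega\,dt$.

\section{Problem Formulation}\label{s2}

Consider the system and the output
\begin{align}
dx(t)&=[A(t)x(t)+B(t)u(t)]dt+D(t)dw(t),& x(0)&=x_0,\label{sys}\\
dy(t)&=C(t)x(t)dt+G(t)dv(t),& y(0)&=0,\label{out}
\end{align}
with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$, together with the cost function
\begin{equation}\label{cost}
J(u)=E\int(x'Qx+u'Ru)dt+E[x'(T)Hx(T)].
\end{equation}
The following assumptions hold throughout. All matrices are deterministic, measurable and bounded. The matrix $GG'$ is uniformly positive definite, and $Q,R,H\ge0$. The standard Brownian motions $w,v$ and the Gaussian vector $x_0$, with mean $\hat x_0$, are independent. In particular, the irregular case of \cite{XZ} is included.

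As usual, we avoid a circular definition of the information by letting $\cY_t$ be the augmented filtration of the output of the uncontrolled system. A control is \emph{admissible} if it is $\cY_t$-progressively measurable and $\int|u|dt<\infty$ almost surely.

\textbf{Problem (Output Feedback LQ):} Minimize $J(u)$ over the admissible controls.

The words \emph{optimal} and \emph{solvable} refer to this problem. For the second layer, let $f(t,\cdot)$ be a seminorm on $\mathbb R^{n+m}$, measurable in $t$ and bounded on the unit ball uniformly in $t$. The \emph{fuel} is
\[
F(u)=E\int f(t,x(t),u(t))dt .
\]
Examples are $f=|u|$ for a steerable engine and $f=\sum_i|u_i|$ for fixed thrusters. The problem is called \emph{centered} if $\hat x_0=0$ and $f$ does not depend on $x$.

\textbf{Problem (Minimum Fuel):} Find $F^*=\inf\{F(u):u\text{ is optimal}\}$.

By Kalman filtering \cite{Davis}, $x=\hat x+\tilde x$, where
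\begin{equation}\label{filter}
d\hat x=(A\hat x+Bu)dt+L\,d\nu,\qquad \hat x(0)=\hat x_0 .
\end{equation}
The normalized innovation $\nu$ is a standard Brownian motion generating $\cY_t$. The error $\tilde x(t)$ has law $N(0,\hat P(t))$ and is independent of $\cY_t$. Neither $\nu$ nor $\tilde x$ depends on $u$, and $L=\hat PC'(GG')^{-1/2}$ is bounded.

A control is \emph{linear} if $u(t)=k_0(t)+\int_0^tk(t,r)d\nu(r)$ with deterministic $k_0,k$, and $\int(E|u|^2)^{1/2}dt<\infty$. It is in \emph{linear feedback form} if, moreover, there is a measurable deterministic $K$ such that
\begin{equation}\label{fb}
u(t)=Eu(t)+K(t)[\hat x(t)-E\hat x(t)]\quad\text{a.s., for almost every }t .
\end{equation}
As in the example, $K$ need not be integrable. Equation (\ref{fb}) is an identity along the trajectory, and the control itself is defined by $k_0$ and $k$. Let $F^*_{\rm lin}$ be the infimum of $F$ over the optimal controls in linear feedback form.

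We call $z=(\hat x,u)$ a \emph{pair} if $u$ is admissible and (\ref{filter}) holds, and we regard it as a nonanticipative functional $z(\nu)$. For a stopping time $\tau\le T$, a \emph{$\tau$-stopped pair} is defined in the same way with $L1_{\{t\le\tau\}}$ in place of $L$. Put
\[
\cT z=(Q^{1/2}\hat x,\,R^{1/2}u,\,H^{1/2}\hat x(T)),\qquad \hat J(z)=E\|\cT z\|^2,\qquad
\phi(z)=\int f(t,z(t))dt,\qquad \hat F(z)=E\phi(z),
\]
where the norm is that of $L^2\times L^2\times\mathbb R^n$. We call $\cT z$ the \emph{image} of $z$. Conditioning on $\cY_t$ gives
\begin{equation}\label{red}
J(u)=\hat J(z)+\int\tr(Q\hat P)dt+\tr(H\hat P(T)),\qquad \hat F(z)\le F(u).
\end{equation}
Thus optimal pairs are the minimizers of $\hat J$. In a centered problem, $\hat F(z)=F(u)$.

\section{Preliminaries on Integrable Controls and Bounded Martingales}\label{s3}

Admissible controls need not have any moments. The first two lemmas deal with this by using symmetries of $\nu$. We write $\nu^\tau(t)=2\nu(t\wedge\tau)-\nu(t)$ for the path reflected after $\tau$. The \emph{deterministic problem} is the problem with $L=0$ and deterministic integrable controls.

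\begin{lemma}\label{l1}
Let $z$ be an optimal pair, and put $z^e=\frac12[z(\nu)+z(-\nu)]$ and $z^o=z-z^e$.
\begin{enumerate}
\item[(a)] Almost every path of $z^e$ solves the deterministic problem, and $z^o$ is optimal for the initial value $0$.
\item[(b)] All optimal pairs for the initial value $0$ have the same image $\Xi$. Moreover, $\Xi=\int\xi(t)d\nu(t)$ for a deterministic square integrable $\xi$.
\item[(c)] The sum of a solution of the deterministic problem and an optimal pair for the initial value $0$ is optimal.
\end{enumerate}
\end{lemma}

\emph{Proof.} Let $J_d$ and $J_0$ be the infima of $\hat J$ in the deterministic problem and in the problem with initial value $0$. For any pair of finite cost, $z^e$ solves the noise-free equation from $\hat x_0$, and $z^o$ is a pair starting from $0$. Their images are orthogonal in mean square, since $-\nu$ has the law of $\nu$. Hence
\[
\hat J(z)=\hat J(z^e)+\hat J(z^o)\ge J_d+J_0 .
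\]
With $\hat x_0=0$, this identity shows that $J_0$ is approached by odd pairs. Adding deterministic trajectories to them gives $\inf\hat J=J_d+J_0$, and (a) follows.

Now let $\hat x_0=0$. The optimal image $\Xi$ is unique by strict convexity. It is odd by (a), so it has mean zero. Let $\tilde\nu$ be an independent copy of $\nu$. Then $\nu_\pm=(\nu\pm\tilde\nu)/\sqrt2$ are independent Brownian motions. For almost every fixed path $\tilde\nu$, the process $[z(\nu_+)+z(\nu_-)]/\sqrt2$ is a pair driven by $\nu$. Its cost, averaged over $\tilde\nu$, is $J_0$. So it is optimal for almost every $\tilde\nu$, and
\[
\Xi(\nu)=[\Xi(\nu_+)+\Xi(\nu_-)]/\sqrt2 .
\]
By Mehler's formula \cite{Janson}, $E[\Xi(\nu_\pm)\mid\nu]=\sum_j2^{-j/2}\Xi_j$, where $\Xi_j$ is the component of $\Xi$ in the $j$th Wiener chaos. Therefore $\Xi_j=0$ for $j\ne1$, which is (b). The sum in (c) has cost $J_d+J_0$ because $E\Xi=0$. \hfill$\blacksquare$

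The next lemma removes rare events on which the control is large. The combination of stopping and symmetrization is in the spirit of \cite{HJ}.

\begin{lemma}\label{l2}
Let $z$ be a pair with $\hat J(z)<\infty$. Let $\Omega_0\in\cY_T$ be an event on which $\int|u|dt$ is bounded, with $\beta=\Pr(\Omega_0^c)\le1/20$. Then there are a stopping time $\tau$ and a random variable $\zeta\in[0,5]$ with the following properties.
\begin{enumerate}
\item[(a)] $\Pr(\tau<T)\le5\beta/2$ and $E[\zeta\mid\cY_\tau]=1$. Also $\zeta=0$ outside $\Omega_0$, and $\zeta=1$ on $\{\tau=T\}$.
\item[(b)] $z_\tau=E[\zeta z\mid\cY_\tau]$ is a $\tau$-stopped pair, $\int|u_\tau|dt$ is bounded, and $\hat F(z_\tau)\le E[\zeta\phi(z)]$.
\item[(c)] If $\cT z=\int\xi\,d\nu$ with $\xi$ deterministic, then $\cT z_\tau=\int_0^\tau\xi\,d\nu$.
\end{enumerate}
Consequently, the infimum of $J$ is unchanged if only bounded controls are admitted.
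\end{lemma}

\emph{Proof.} Let $\tau$ be the first time at which the continuous martingale $\Pr(\Omega_0^c\mid\cY_t)$ reaches $2/5$, with $\tau=T$ if it never does. Then $\Pr(\tau<T)\le5\beta/2$ and $\Pr(\Omega_0^c\mid\cY_\tau)\le2/5$.

The map $\nu\mapsto\nu^\tau$ is a measure-preserving involution which fixes the $\cY_\tau$-measurable variables. The event $\Omega_1=\{\nu\in\Omega_0,\ \nu^\tau\in\Omega_0\}$ is invariant under it, and $\Pr(\Omega_1\mid\cY_\tau)\ge1/5$. Thus $\zeta=1_{\Omega_1}/\Pr(\Omega_1\mid\cY_\tau)$ satisfies (a).

For deterministic square integrable $g$, the integral $\int_\tau^Tg\,d\nu$ changes sign under the reflection. Hence
\[
E\Big[\zeta\int g\,d\nu\,\Big|\,\cY_\tau\Big]=\int_0^\tau g\,d\nu .
\]
This proves (c). Applied to the variation of constants formula for (\ref{filter}), it also gives the stopped state equation for $z_\tau$. The process $z_\tau$ equals $z$ up to $\tau$ and is $\cY_\tau$-measurable afterwards, so it is adapted. The bounds in (b) follow from Jensen's inequality.

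For the last assertion take $\Omega_0=\{\int|u|dt\le M'\}$ and let $M'\to\infty$. Then $\cT z_\tau\to\cT z$ in mean square, since the two agree on $\{\tau=T\}$ and $\zeta\le5$. The true pair with control $u_\tau$ differs from $z_\tau$ by the uncontrolled response to the noise after $\tau$, whose cost is $O(\Pr(\tau<T))$. So $J(u_\tau)\to J(u)$. Finally, $J(u_\tau1_{\{|u_\tau|\le j\}})\to J(u_\tau)$ as $j\to\infty$, by dominated convergence. \hfill$\blacksquare$

We now introduce the constants. For real $k\ge1$ let $c_k=\sqrt2\,\Gamma(\frac{k+1}2)/\Gamma(\frac k2)$, the mean of a $\chi$ variable with $k$ degrees of freedom. Then
\begin{equation}\label{ck}
c_kc_{k+1}=k,\qquad k-\tfrac12\le c_k^2\le k .
\end{equation}
The upper bound is Jensen's inequality. For the lower bound, $c_k^2/(k-\frac12)$ decreases when $k$ is replaced by $k+2$, and it tends to $1$.

Next let $\psi(x)=e^{-x^2/2}\int_0^xe^{r^2/2}dr$, so that $\dot\psi+x\psi=1$. Let $a=1.30693\ldots$ be the first positive zero of $\dot\psi$. Then $a\psi(a)=1$, and $0\le\dot\psi\le1$ on $[-a,a]$.

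\begin{lemma}\label{l3}
There are constants $\gamma_n$ satisfying
\begin{equation}\label{gamma}
\gamma_n\le\frac{1+\sqrt{2n+1}}{\sqrt\pi},\qquad \gamma_n\le\sqrt{\frac{2n}\pi}+O(n^{-1/6}),\qquad \gamma_1=\frac{\sqrt{8/\pi}}a=1.2210\ldots,
\end{equation}
for which the following holds with $\kappa=\sqrt{\pi/2}\,\gamma_n$. Let $\Lambda$ be a bounded measurable matrix function with $n$ rows, let $\Sigma(t)=\int_0^t\Lambda\Lambda'dr$, and let $\eta>0$. On some filtered probability space there are a Brownian motion $\nu$, a bounded progressively measurable scalar process $\theta\ge0$ and a martingale $N$ such that
\[
dN=\theta\Lambda\,d\nu,\qquad E\theta(t)=1,\qquad E\theta^2(t)\le2,\qquad N(t)=\kappa[\Sigma(t)+\eta I]^{1/2}s(t),\quad |s(t)|\le1 .
\]
\end{lemma}

The construction is a matrix version of the martingales with scaled marginals in \cite{MY}. We use the superposition principle \cite[Theorem 2.6]{Figalli}. It states that, for bounded Borel drift and diffusion coefficients, every weakly continuous curve of probability measures solving the Fokker--Planck equation is the curve of marginals of a weak solution of the corresponding stochastic differential equation.

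\emph{Proof.} Suppose that $\mu$ is a probability measure on the unit ball of $\mathbb R^n$, and that $h\ge0$ is a bounded function with
\begin{equation}\label{stein}
E_\mu[s\,\varphi(s)]=E_\mu[h(s)\nabla\varphi(s)]\ \text{ for all smooth }\varphi,\qquad 0<E_\mu h\le2(E_\mu\sqrt h)^2 .
\end{equation}
The first condition says that $hI$ is a Stein kernel of $\mu$. We claim that $\kappa=1/E_\mu\sqrt h$ works.

The function $U=(\Sigma+\eta I)^{1/2}$ is Lipschitz. Put $A_s=-U^{-1}\dot U$ and $V=U^{-1}\Lambda$. From $\dot UU+U\dot U=\Lambda\Lambda'$ we get $A_s+A_s'+VV'=0$. Consider
\[
ds=A_ss\,dt+\sqrt{h(s)}\,V\,d\nu ,
\]
with the coefficients set to zero outside the ball. By (\ref{stein}), its generator applied to $\varphi$ has $\mu$-mean
\[
E_\mu\big[h\tr\big((A_s+\tfrac12VV')\nabla^2\varphi\big)\big]=0 .
\]
So there is a weak solution with $s(t)\sim\mu$ for all $t$. Then $N=\kappa Us$ and $\theta=\kappa\sqrt{h(s)}$ have the required properties.

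It remains to choose $\mu$ and $h$. Let $g$ be strictly decreasing and absolutely continuous on $[0,1]$, with $g(1)=0$. Let $\mu$ have density proportional to $-\dot g(|s|^2)$, and put $h=-g(|s|^2)/(2\dot g(|s|^2))$. Integration by parts gives the identity in (\ref{stein}). We use this recipe twice, and then treat $n=1$ separately.

1) Take $g(r)=(1-r)^{k/2}$ with $k=(1+\sqrt{2n+1})/2$, so that $n+k=2k(k-\frac12)$. Here $h=(1-|s|^2)/k$, and $1-|s|^2$ has the Beta$(k/2,n/2)$ law. Hence $E_\mu h=1/(n+k)$, and by (\ref{ck}),
\[
(E_\mu\sqrt h)^2=\frac{c_k^2}{k\,c_{n+k}^2}\ge\frac{k-\frac12}{k(n+k)}=\frac1{2k^2}.
\]
Thus (\ref{stein}) holds and $\sqrt{2/\pi}\,\kappa\le2k/\sqrt\pi$.

2) For $n\ge8$ take $g(r)=(1-r)^3e^{-\lambda r/2}$ with $\lambda=n-n^{2/3}$. Put $X=n^{2/3}(1-|s|^2)/2$ and $\alpha=3n^{2/3}/\lambda$. Then $\lambda h=(1+\alpha/X)^{-1}$. The density of $X$ is proportional to $x^2(x+\alpha)e_n(x)$ on $x>0$, where
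\[
e_n(x)=(1-2xn^{-2/3})_+^{n/2-1}e^{(n^{1/3}-1)x}\le e^{-x/2},\qquad \lim_{n\to\infty}e_n(x)=e^{-x}.
\]
So $EX$ and $EX^{-2}$ are bounded in $n$. Taking the coordinates as test functions in (\ref{stein}) gives $E_\mu h=E_\mu|s|^2/n=1/n-O(n^{-5/3})$. The variance of $\sqrt h$ is at most $\lambda^{-1}\alpha^2EX^{-2}=O(n^{-5/3})$. Hence (\ref{stein}) holds for large $n$, with $\kappa=\sqrt n+O(n^{-1/6})$.

3) For $n=1$ let $X$ have density proportional to $e^{x^2/2}$ on $[-a,a]$. Let $\mu$ be the law of $s=a\psi(X)$, and define $h(s)=a^2\dot\psi(X)^2$. We have
\[
\frac d{dx}\big(\dot\psi e^{x^2/2}\big)=-\psi e^{x^2/2},\qquad
\frac d{dx}\big(x\dot\psi e^{x^2/2}\big)=(2\dot\psi-1)e^{x^2/2}.
\]
Since $\dot\psi(\pm a)=0$, the first formula gives the identity in (\ref{stein}), and the second gives $E\dot\psi(X)=1/2$. So $E_\mu\sqrt h=a/2$ and $E_\mu h\le a^2/2$. Thus (\ref{stein}) holds with $\kappa=2/a$.

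We use 3) for $n=1$, and otherwise the better of the valid choices 1) and 2). \hfill$\blacksquare$

\section{Solution to the Irregular Problem}\label{s4}

We proceed in two steps. First, a given nonlinear control is compared with a suitably weighted LQG controller. Then we pass to the limit in the weights to obtain an exactly optimal control. Let $\mathcal L_\omega$ denote the Hilbert space of linear controls with mean zero and $\|u\|_\omega<\infty$.

\begin{lemma}\label{l4}
Let $\hat x_0=0$, and let $z=(\hat x,u)$ be a $\tau$-stopped pair with $E\int|u|dt<\infty$ and $\hat J(z)<\infty$. Assume that $b=1-\sqrt{2\Pr(\tau<T)}>0$, and put $\omega(t)=1+E|u(t)|$. For all $\varepsilon,\delta>0$ there is an integrable gain $K$ with the following properties. Let $\bar z=(X,\bar u)$ be the closed-loop pair with $\bar u=KX$, and put
\[
\Delta=b\hat F(\bar z)+\frac{b\delta}2\|\bar u\|_\omega^2-\gamma_n\hat F(z).
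\]
\begin{enumerate}
\item[(a)] If the problem is solvable and $\cT z=\int_0^\tau\xi\,d\nu$, with $\xi$ and $\Xi$ as in Lemma \ref{l1}, then
$\Delta+\frac b\varepsilon E\|\cT\bar z-\Xi\|^2\le C_0\delta$.
\item[(b)] If $\tau=T$, then $\Delta+\frac1{2\varepsilon}\hat J(\bar z)\le\frac1\varepsilon\hat J(z)+C_0\delta$.
\end{enumerate}
The constant $C_0$ does not depend on $\varepsilon$ or $\delta$.
\end{lemma}

\emph{Proof.} \emph{Step 1: the gain.} Let $f_\delta(t,\cdot)$ be the convolution of $f(t,\cdot)$ with the law $N(0,\delta^2I)$. It is smooth and convex, with bounded Hessian. Suppressing $t$, we have
\begin{equation}\label{smooth}
f\le f_\delta\le f+C_1\delta,\qquad |\nabla f_\delta(z_1)'z_2|\le f(z_2)\quad\text{for all }z_1,z_2,
\end{equation}
where $C_1$ does not depend on $\delta$. Over pairs $\bar z=(X,\bar u)$ with $\bar u\in\mathcal L_\omega$, minimize
\[
E\int f_\delta(\bar z)dt+\frac\delta2\|\bar u\|_\omega^2+\frac1{2\varepsilon}\hat J(\bar z).
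\]
This functional is lower semicontinuous and strongly convex, and it is finite at $\bar u=0$. From now on, $\bar z$ denotes its minimizer. Define the bounded positive semi-definite matrices
\[
W(t)=E\nabla^2f_\delta(\bar z(t)),\qquad S_1=W+\diag(0,\delta I/\omega),\qquad S=S_1+\varepsilon^{-1}\diag(Q,R).
\]
If $(\bar z(t),z_1)$ is a Gaussian vector with mean zero, then Gaussian integration by parts gives
\begin{equation}\label{ibp}
E[\nabla f_\delta(\bar z(t))'z_1]=E[\bar z(t)'W(t)z_1].
\end{equation}
Hence the first-order condition for $\bar z$ is also the first-order condition for the convex quadratic cost with running weight $S$ and terminal weight $H/\varepsilon$. This cost is finite at $\bar z$ by (\ref{smooth}) and (\ref{ibp}). So $\bar z$ minimizes it over $\mathcal L_\omega$.

The Riccati equation and the gain of this quadratic problem are
\begin{equation}\label{ric}
-\dot P=A'P+PA+S_{xx}-K'S_{uu}K,\qquad K=-S_{uu}^{-1}(B'P+S_{ux}),\qquad P(T)=H/\varepsilon .
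\end{equation}
Its coefficients are integrable, because $S_{uu}^{-1}\le\omega I/\delta$. Completion of squares bounds any local solution between $0$ and the cost matrix of the zero control. Thus $P$ exists on $[0,T]$, and $K$ and $K'S_{uu}K$ are integrable. The feedback with gain $K$ therefore belongs to $\mathcal L_\omega$. By completion of squares it is the unique minimizer, so $\bar u=KX$.

Put $Z=[I\ \ K']'$ and $A_K=A+BK$. Equation (\ref{ric}) is equivalent to
\begin{equation}\label{adj}
Z'S=-\big[\,\dot P+A_K'P+PA\quad PB\,\big].
\end{equation}
Let $\Phi$ be the fundamental matrix of $A_K$, put $\Lambda=\Phi^{-1}L$, and let $\Psi_r(t)=1_{\{t\ge r\}}Z(t)\Phi(t)\Lambda(r)$ be the response to the innovation at time $r$. Define
\[
\bar\xi(r)=\cT\Psi_r,\qquad q(r)=\int\tr(\Psi_r'S_1\Psi_r)dt\ge0 .
\]
Then $\cT\bar z=\int\bar\xi\,d\nu$. Multiplying (\ref{adj}) by $Z$ gives $-\dot P=A_K'P+PA_K+Z'SZ$, and hence
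\begin{equation}\label{lyap}
\tr(L'PL)=q+\varepsilon^{-1}\|\bar\xi\|^2 .
\end{equation}
By convexity, $\nabla f_\delta(\bar z)'\bar z\ge f_\delta(\bar z)-f_\delta(0)$. Together with (\ref{smooth}) and (\ref{ibp}), this yields
\begin{equation}\label{low}
\int q\,dt=E\int\bar z'S_1\bar z\,dt\ge\hat F(\bar z)+\delta\|\bar u\|_\omega^2-C_1T\delta .
\end{equation}

\emph{Step 2: a bounded costate.} Apply Lemma \ref{l3} to $\Lambda$. Since $z$ and $\tau$ are functionals of $\nu$, they can be realized on the space of that lemma. The process $Y=\Phi N$ is bounded, and $dY=A_KY\,dt+\theta L\,d\nu$. By the Cauchy--Schwarz inequality,
\[
\rho(t):=E[\theta(t)1_{\{t\le\tau\}}]\ge b .
\]
It\^o's formula and (\ref{adj}) give
\[
d(Y'P\hat x)=\big[-(ZY)'Sz+\theta1_{\{t\le\tau\}}\tr(L'PL)\big]dt+\big[\theta\hat x+1_{\{t\le\tau\}}Y\big]'PL\,d\nu .
\]
We have $E\sup_t|\hat x(t)|<\infty$, so the stochastic integral is a martingale by the Burkholder--Davis--Gundy inequality. The vector $Z'Sz$ is integrable over time and the probability space, by (\ref{adj}). So is $Z'(S-S_1)z=(Q\hat x+K'Ru)/\varepsilon$, since $R^{1/2}K$ and $R^{1/2}u$ are square integrable. Taking expectations and using (\ref{lyap}), we obtain
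\begin{equation}\label{pair}
E\int(ZY)'S_1z\,dt+\frac1\varepsilon E\langle\cT(ZY),\cT z\rangle=\int\rho\Big(q+\frac1\varepsilon\|\bar\xi\|^2\Big)dt .
\end{equation}

\emph{Step 3: the fuel bound.} Put $U_0=\Phi\Sigma^{1/2}$. Then $Y=\kappa U_0s+O(\sqrt\eta)$ uniformly, for fixed $\varepsilon$ and $\delta$. Moreover, $\bar z(t)$ has the law of $ZU_0g$ with $g\sim N(0,I_n)$. For fixed vectors $z$ and $s$ with $|s|\le1$, (\ref{ibp}) and (\ref{smooth}) give
\[
(ZU_0s)'Wz=E_g\big[(g's)\,\nabla f_\delta(ZU_0g)'z\big]\le E_g|g's|\,f(z)\le\sqrt{2/\pi}\,f(z).
\]
Also $|KU_0s|\le(E|\bar u(t)|^2)^{1/2}$ and $E|u(t)|\le\omega(t)$. Therefore
\begin{align*}
E\int(ZY)'S_1z\,dt&\le\gamma_n\hat F(z)+\delta\kappa\int(E|\bar u|^2)^{1/2}dt+O(\sqrt\eta)\\
&\le\gamma_n\hat F(z)+\frac{b\delta}2\|\bar u\|_\omega^2+\frac{\delta\kappa^2}{2b}\int\omega\,dt+O(\sqrt\eta).
\end{align*}
Insert this bound and (\ref{low}) into (\ref{pair}). With $C_0=C_1T+\kappa^2(2b)^{-1}\int\omega\,dt$, we get
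\begin{equation}\label{key}
\Delta+\frac1\varepsilon\Big[\int\rho\|\bar\xi\|^2dt-E\langle\cT(ZY),\cT z\rangle\Big]\le C_0\delta+O(\sqrt\eta).
\end{equation}
Note that $\cT(ZY)=\cT(Z\Phi N(0))+\int\theta\bar\xi\,d\nu$, where the first term is known at time $0$ and is $O(\sqrt\eta)$.

\emph{Step 4: the quadratic terms.} In case (b), $\rho=1$ and $E\|\cT(ZY)\|^2\le2\hat J(\bar z)+O(\eta)$. So the bracket in (\ref{key}) is at least $\frac12\hat J(\bar z)-\hat J(z)-O(\eta)$. Letting $\eta\to0$ proves (b).

In case (a), the bracket equals $\int\rho\langle\bar\xi,\bar\xi-\xi\rangle dt$ by the It\^o isometry. Let $z^*$ be an optimal pair, put $e=\bar z-z^*$, and fix $r\in[0,T]$. The adapted process $\frac12[e(\nu)+e(\nu^r)]$ solves the noise-free equation from $0$, and its image is $\int_0^r(\bar\xi-\xi)d\nu$. Any multiple of it may be added to $z^*$. Optimality therefore gives $\int_0^r\langle\xi,\bar\xi-\xi\rangle dt=0$ for all $r$, so the integrand vanishes almost everywhere. The bracket is thus
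\[
\int\rho\|\bar\xi-\xi\|^2dt\ge bE\|\cT\bar z-\Xi\|^2 .
\]
Letting $\eta\to0$ proves (a). \hfill$\blacksquare$

The last part of the next proof removes the dependence on the history by a projection. A discrete-time result of this kind is given in \cite{KO}.

\begin{lemma}\label{l5}
Under the assumptions of Lemma \ref{l4}(a), for every $\delta>0$ there is an optimal pair $z^*$ of mean zero, in linear feedback form, with $b\hat F(z^*)\le\gamma_n\hat F(z)+C_0\delta$.
\end{lemma}

\emph{Proof.} Let $\varepsilon\to0$ in Lemma \ref{l4}(a). The controls $\bar u$ stay bounded in $\mathcal L_\omega$, and $\hat J(\bar z)$ tends to the optimal value. By weak lower semicontinuity, a weak limit point is optimal and satisfies $\Delta\le C_0\delta$.

The optimal controls in $\mathcal L_\omega$ thus form a nonempty closed convex set. Let $z^*=(X,u^*)$ be the unique minimizer of $\hat F+\frac\delta2\|\cdot\|_\omega^2$ on this set. It satisfies the stated bound, and it remains to prove (\ref{fb}).

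Fix $r$. For $t>r$, replace $z^*(t)$ by its conditional expectation given $X(r)$ and the increments of $\nu$ after $r$. The result is again a pair with control in $\mathcal L_\omega$. By Jensen's inequality, none of $\hat J$, $\hat F$ and $\|\cdot\|_\omega$ increases. By uniqueness, the new pair equals $z^*$. Writing $\Sigma_X(r)$ for the covariance of $X(r)$, we conclude that
\begin{equation}\label{markov}
E[u^*(t)\mid\cY_r]=E[u^*(t)X(r)']\,\Sigma_X^\dag(r)X(r)\quad\text{for almost every }t>r .
\end{equation}

By Fubini's theorem, for almost every $t$ this holds for almost every $r<t$. Almost every $t$ is also a density point of the set where $\Sigma_X$ has the same rank as $\Sigma_X(t)$. For such $t$, let $r\uparrow t$ in (\ref{markov}) along a sequence in that set. The Moore--Penrose inverse is continuous on matrices of fixed rank. Hence $u^*(t)=E[u^*(t)X(t)']\Sigma_X^\dag(t)X(t)$. \hfill$\blacksquare$

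We can now answer the question of solvability. For an integrable $\omega\ge1$ and $\varepsilon>0$, put $R_\varepsilon=R+\varepsilon I/\omega$ and define
\begin{equation}\label{reg}
-\dot P_\varepsilon=A'P_\varepsilon+P_\varepsilon A+Q-P_\varepsilon BR_\varepsilon^{-1}B'P_\varepsilon,\qquad P_\varepsilon(T)=H,\qquad
u_\varepsilon=-R_\varepsilon^{-1}B'P_\varepsilon\hat x .
\end{equation}
As for (\ref{ric}), the solution exists on $[0,T]$, and $u_\varepsilon$ minimizes $J+\varepsilon\|\cdot\|_\omega^2$.

\begin{theorem}\label{t1}
Under the assumptions of Section \ref{s2}, the following are equivalent.
\begin{enumerate}
\item[(i)] Problem (Output Feedback LQ) is solvable.
\item[(ii)] It has an optimal control in linear feedback form.
\item[(iii)] For some integrable $\omega\ge1$, the controllers (\ref{reg}) satisfy $\sup_{\varepsilon>0}\|u_\varepsilon\|_\omega<\infty$.
\end{enumerate}
\end{theorem}

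\emph{Proof.} (i)$\Rightarrow$(ii). By Lemma \ref{l1}, the deterministic problem has a solution $z^d$, and there is an optimal pair $z^o$ for the initial value $0$. Apply Lemma \ref{l2} to $z^o$ with $\Omega_0=\{\int|u^o|dt\le M'\}$ and $M'$ large. Then $\Pr(\tau<T)\le1/8$, so the stopped pair satisfies the assumptions of Lemma \ref{l4}(a) with $b\ge1/2$. Let $z^*$ be given by Lemma \ref{l5}. The pair $z^d+z^*$ is in linear feedback form, and it is optimal by Lemma \ref{l1}(c).

(ii)$\Rightarrow$(iii). Let $u$ be linear and optimal, and take $\omega=1+(E|u|^2)^{1/2}$. Then $\|u\|_\omega<\infty$, and
\[
J(u_\varepsilon)+\varepsilon\|u_\varepsilon\|_\omega^2\le J(u)+\varepsilon\|u\|_\omega^2\le J(u_\varepsilon)+\varepsilon\|u\|_\omega^2 .
\]

(iii)$\Rightarrow$(i). Let $u$ be a weak limit point of $u_\varepsilon$ as $\varepsilon\to0$. By lower semicontinuity, $J(u)\le J(u_0)$ for every bounded admissible $u_0$. So $u$ is optimal by the last assertion of Lemma \ref{l2}. \hfill$\blacksquare$

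\begin{remark}
With $\omega=1$, condition (iii) is the perturbation criterion of \cite{SLY} for square integrable controls. The new content of Theorem \ref{t1} is the implication (i)$\Rightarrow$(ii), which assumes no moments of the optimal control.
\end{remark}

We turn to Problem (Minimum Fuel). By Theorem \ref{t1}, both $F^*$ and $F^*_{\rm lin}$ are finite in every solvable problem.

\begin{theorem}\label{t2}
Under the assumptions of Section \ref{s2}, let Problem (Output Feedback LQ) be solvable, and let $\gamma_n$ be as in (\ref{gamma}).
\begin{enumerate}
\item[(a)] If the problem is centered, then $F^*_{\rm lin}\le\gamma_nF^*$.
\item[(b)] If the problem is centered and some optimal control satisfies $\Pr(\int f(t,u)dt>M)<1/20$, then $F^*_{\rm lin}\le2\gamma_nM$.
\item[(c)] In general, $F^*_{\rm lin}\le(\gamma_n+1)F^*$.
\end{enumerate}
\end{theorem}

\emph{Proof.} Let $\hat F_0$ be the infimum of $\hat F$ over the optimal pairs for the initial value $0$ that have mean zero and are in linear feedback form. Let $z$ be any optimal pair for that initial value. Lemmas \ref{l2} and \ref{l5} give
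\begin{equation}\label{both}
(1-\sqrt{5\beta})\,\hat F_0\le\gamma_nE[\zeta\phi(z)].
\end{equation}

Suppose that $\hat F(z)<\infty$, and take $\Omega_0=\{\int|u|dt\le M'\}$ with $M'\to\infty$. Then $\beta\to0$, and $\zeta\to1$ in probability with $\zeta\le5$. Hence
\begin{equation}\label{zero}
\hat F_0\le\gamma_n\hat F(z),
\end{equation}
which proves (a).

For (b), take $\Omega_0=\{\phi(z)\le M,\ \int|u|dt\le M'\}$ with $M'$ so large that $\beta\le1/20$. Then $E[\zeta\phi(z)]\le M$, and (\ref{both}) gives the claim.

For (c), let $z$ be an optimal pair with $F(u)<\infty$. Define the convex function $\tilde f(t,z_1)=Ef(t,z_1+(\tilde x(t),0))$, so that $F(u)=E\int\tilde f(t,z(t))dt$. Convexity and (\ref{red}) give
\[
E\int\tilde f(t,z^e)dt\le F(u),\qquad \hat F(z^o)\le\hat F(z)\le F(u).
\]
So some path $z^d$ of $z^e$ solves the deterministic problem and has $\int\tilde f(t,z^d)dt\le F(u)$. Add to $z^d$ a pair that nearly attains $\hat F_0$. Lemma \ref{l1}(c), the triangle inequality and (\ref{zero}) applied to $z^o$ yield
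\[
F^*_{\rm lin}\le F(u)+\hat F_0\le(1+\gamma_n)F(u).
\]
Taking the infimum over $u$ proves (c). \hfill$\blacksquare$

\begin{remark}
When $Q=R=H=0$, every admissible control is optimal. Theorem \ref{t2}(c) then compares linear feedback with all nonlinear controls for the criterion $E\int f(t,x,u)dt$ alone.

Weighted sums are also covered, and solvability is not needed for them. Consider a centered problem with $f\ge c|u|$ for some $c>0$. Lemma \ref{l4}(b) with $\varepsilon=1/2$ and $\delta\to0$, together with (\ref{red}), gives
\[
\inf_{u=K\hat x}(F+J)\le\max\{\gamma_n,2\}\,\inf_{u}(F+J).
\]
The first infimum is over integrable gains, and the second is over all admissible controls.
\end{remark}

Finally, we show that the constant in Theorem \ref{t2}(a) is exact for $n=1$ and asymptotically exact for large $n$. Let $\Pi_n$ be the supremum of $F^*_{\rm lin}/F^*$ over all solvable centered problems with $n$ states and $F^*>0$.

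\begin{theorem}\label{t3}
We have $\Pi_1=\sqrt{8/\pi}/a$, and $\sqrt{(2n+1)/\pi}\le\Pi_n\le\gamma_n$ for all $n$. In particular, (\ref{main}) holds. The lower bounds remain valid for time-invariant systems, and when all linear controls are allowed in place of those in feedback form.
\end{theorem}

\emph{Proof.} The upper bounds are Theorem \ref{t2}(a). In both examples below, $Q=R=0$, $H=C=G=I$ and $x_0\sim N(0,I)$. We choose $A$ and $D$ with $A+A'+DD'=I$, so that $\hat P=L=I$. We shall exhibit controls with $\hat x(T)=0$, so this condition characterizes the optimal controls.

Each component of a linear control is Gaussian. Hence, for every random variable $Y$ of mean zero and variance at most $1$,
\begin{equation}\label{gauss}
|E[Yu_i(t)]|\le\sqrt{\pi/2}\,E|u_i(t)| .
\end{equation}

\emph{General $n$.} Let $T=1$, $A=0$, $D=I$ and $f=\sum_i|u_i|$. Fix $\eta>0$. Choose the columns $b_1,\dots,b_m$ of $B$ to be unit vectors, so dense in the sphere that every $x$ equals $B\alpha(x)$ for a measurable $\alpha$ with $\sum_i|\alpha_i(x)|\le(1+\eta)|x|$. Put $u=0$ before $t_1=1-\delta$, and afterwards put
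\[
u(t)=-\frac{\alpha(\nu(t_1))}\delta-B^\dag\int_{t_1}^t\frac{d\nu(r)}{1-r}.
\]
Then $\hat x(1)=0$ and $F(u)\le(1+\eta)c_n+O(\sqrt\delta)$. Hence $F^*\le(1+\eta)c_n$.

Every optimal control satisfies $\nu(1)=-\sum_ib_i\int u_i\,dt$. If it is linear, then (\ref{gauss}) gives
\[
n=E|\nu(1)|^2=-\sum_i\int E[u_i(t)\,b_i'\nu(1)]dt\le\sqrt{\pi/2}\,F(u).
\]
Letting $\eta\to0$ and using (\ref{ck}), we obtain $\Pi_n\ge\sqrt{2/\pi}\,c_{n+1}\ge\sqrt{(2n+1)/\pi}$.

\emph{The case $n=1$.} Let $A=1/2$, $B=1$, $D=0$ and $f=|u|$. Let $dY=-\frac12Y\,dt+d\nu$ with $Y(0)=0$, so that $EY^2\le1$. For a linear optimal control, It\^o's formula gives
\[
0=E[Y(T)\hat x(T)]=T+\int E[Yu]\,dt .
\]
By (\ref{gauss}), its fuel is at least $\sqrt{2/\pi}\,T$.

For a nonlinear control, take $k>1$ and use $u=-k\,\mathrm{sgn}(\hat x)(|\hat x|-a)_+$ up to $t_1=T-\delta$. Define $V$ by $V(0)=0$, $\dot V=a\psi$ on $[-a,a]$, and $\dot V(x)=\mathrm{sgn}(x)$ elsewhere. Then $V$ is twice continuously differentiable, $V(x)\ge|x|-a$, and $\ddot V+x\dot V=a+(|x|-a)_+$. It\^o's formula gives
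\[
EV(\hat x(t_1))+\Big(1-\frac1{2k}\Big)E\int_0^{t_1}|u|dt=\frac{at_1}2 .
\]
On $[t_1,T]$ use
\[
u(t)=-\frac{e^{(t-t_1)/2}}\delta\,\hat x(t_1)-\int_{t_1}^t\frac{e^{(t-r)/2}}{T-r}\,d\nu(r).
\]
This achieves $\hat x(T)=0$ with additional fuel at most $e^{\delta/2}E|\hat x(t_1)|+O(\sqrt\delta)$. Letting $k\to\infty$ and $\delta\to0$ shows that $F^*\le aT/2+a$. Letting $T\to\infty$ gives $\Pi_1\ge\sqrt{8/\pi}/a$. \hfill$\blacksquare$

\begin{remark}
The number $\sqrt{2/\pi}\,c_{n+1}$ in the first example is the classical $1$-summing constant of $n$-dimensional Euclidean space \cite{Gordon}. It measures the loss in a single correction. Theorem \ref{t3} shows that arbitrary dynamics, horizons and first-layer constraints add less than $0.57$ to this static constant, and that the addition tends to zero as $n\to\infty$.
\end{remark}

\section{Conclusions}\label{s5}

We have treated the irregular output feedback LQ problem with its classic cost function, for Gaussian systems with bounded coefficients and nondegenerate measurement noise. Among controls with integrable paths, nonlinear feedback solves no problem that linear feedback of the Kalman estimate cannot solve. It can save fuel. In centered problems, the largest possible saving factor is $\sqrt{2n/\pi}+o(1)$ for large $n$, and it is $1.2210\ldots$ for a scalar state. The exact value of $\Pi_n$ for $n\ge2$ remains open.

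\end{document}
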